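# On Simulating Graph Neural Networks in Uniform $\mathsf{TC}^0$: A Short Proof by Capping Exponent Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liang, Shi, Song, Wang and Zhang proved that graph neural networks (GNNs) with a constant number of layers, polynomial floating-point precision and linear embedding size can be simulated in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. Their proof builds thirteen auxiliary statements on Chiang's lemmas for floating-point arithmetic. We give a shorter proof of the full theorem, including its floating-point part, from integer arithmetic alone. The main step is an identity for rounded sums: cap the gaps between consecutive exponents, add the resulting short integers, and shift the total once. The result rounds to the same number as the true sum, even under cancellation and at ties. One binomial series then supplies both the square root and the exponential, and the theorem follows by composition.

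## 1 Introduction

A GNN computes on a graph by repeatedly mixing the feature vectors of neighboring nodes. Li et al. [LLS+25, Theorem 4.14] bounded the power of this process. A network on $n$ nodes with $O(1)$ layers, embedding size $O(n)$ and precision $p\le\mathrm{poly}(n)$ can be simulated by uniform threshold circuits of constant depth and polynomial size.

Integer arithmetic is known to have such circuits, but the theorem does not follow directly from this. An exponent in the floating-point format has about $p$ bits, so a single number can need about $2^p$ bits when written as a fraction. Small summands cannot simply be dropped, because the large ones may cancel or may add up to a rounding tie. Li et al. import the solution from Chiang [Chi25]. His algorithm partitions the summands into blocks, adds each block, selects the two dominant block sums and distinguishes three cases. This leads to the question:

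> *Can a floating-point sum be replaced by a single short integer sum that rounds in the same way?*

It can, up to a shift. Every arithmetic operation of the network then takes the same form: write down one number $q\,2^e$, with $q$ a short fraction, and round it.

The proof has three parts:

- A closed formula gives the correctly rounded sum (Lemma 4.3). This is the new ingredient.
- One series with a geometric error bound gives both $\sqrt{x}$ and $\exp(x)$ (Lemmas 4.5 and 4.6).
- One composition argument covers all layer types, both readouts and the prediction head (Theorem 4.7).

The only complexity results we assume are the closure properties of uniform $\mathsf{TC}^0$ and its ability to do integer arithmetic. The earlier proof also rests on both.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the proof. Section 5 records the consequence for hardness and compares the two proofs. Section 6 concludes.

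## 2 Related Work

### 2.1 Limitations of Graph Neural Networks

The power of message passing has been measured by the Weisfeiler–Leman test [XHLJ19, MRF+19], by counting logics [BKM+20] and by arithmetic circuits [BHS+26]. Before [LLS+25], Grohe [Gro24] showed that queries computed by a single GNN with rational weights and piecewise linear activations lie in uniform $\mathsf{TC}^0$. He also placed bounded-depth, polynomial-weight families with more general activations in non-uniform $\mathsf{TC}^0$. These results do not treat rounding with exponents of polynomial length, so they do not give the theorem proved here.

### 2.2 Circuit Complexity and Neural Networks

Merrill and Sabharwal [MS23] simulated logarithmic-precision transformers by threshold circuits, and Chiang [Chi25] reached polynomial precision. See [KS26] for a survey. Chiang's paper is the closest work to ours. We take from it the plan of treating scalar operations first and composing once, and the reduction of $\exp$ by means of a series for $\ln 2$.

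His block argument also uses the observation that terms below a large exponent gap can affect a nonzero sum above it only by breaking a tie. Similar gap arguments are older in the study of sparse polynomials [CKS99, Len99]. Our addition is to turn this observation into a formula, so that the circuit never has to find blocks or treat ties separately. Evaluating power series in $\mathsf{TC}^0$ is a standard technique [MT99, HAB02].

## 3 Preliminary

Section 3.1 describes the arithmetic, Section 3.2 the networks, and Section 3.3 the two facts we cite. The model is that of [LLS+25].

**Notations.** We write $[N]=\{1,\dots,N\}$. The adjacency matrix is $A\in\{0,1\}^{n\times n}$ and the identity matrix is $I$. The feature vector of node $i$ is $X_i$, and $\|$ denotes concatenation.

### 3.1 Floating Point Numbers

**Definition 3.1 (Floating point numbers and rounding).** Let $p\ge2$. A floating point number (FPN) is a pair of integers $\langle s,e\rangle$ with $|s|\in\{0\}\cup[2^{p-1},2^p)$ and $-2^p\le e<2^p$. Its value is $s2^e$, and zero is stored with the least exponent. The set of FPNs is $\mathbb F_p$. Its least and greatest positive elements are
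$$\mu=2^{p-1-2^p},\qquad \Omega=(2^p-1)2^{2^p-1}.$$
For real $z$, $\mathrm{round}_p(z)$ is the nearest FPN. Ties go to the even significand, and $\pm\mu/2$ go to $0$.

A *breakpoint* is the midpoint of two consecutive FPNs. Rounding is constant on any interval that contains no breakpoint. Every breakpoint has the form
$$c\,2^t\qquad\text{with } c,t\in\mathbb Z,\quad |c|<2^{p+1}. \tag{1}$$

**Definition 3.2 (FPN operations).**

- The product or quotient of two FPNs, and the sum of a list of FPNs, are the exact results rounded once.
- Comparison, maximum and minimum are exact.
- Square root and exponential return an FPN with relative error less than $2^{-p}$ whenever the exact value lies in $[\mu,\Omega]$.

Undefined operations, such as division by zero, return a fixed default value.

As in [LLS+25], the last item specifies an accuracy, and a simulation must supply routines that achieve it.

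### 3.2 Graph Neural Networks

All operations in this subsection are FPN operations. Matrix products are given by $(UV)_{ij}=\sum_kU_{ik}V_{kj}$. Where a formula allows several orders of evaluation, fix any one. The activations act entrywise:
$$\mathsf{ReLU}(x)=\max\{0,x\},\qquad \mathsf{LeakyReLU}(x)=\max\{0,x\}+\gamma\min\{0,x\}.$$

**Definition 3.3 (Convolution matrices).** Let $X\in\mathbb F_p^{n\times d}$. The matrix $C\in\mathbb F_p^{n\times n}$ is one of the following.

- **GCN:** $C_{ij}=\rho_i(A_{ij}+I_{ij})\rho_j$, where $\rho_i=1/\sqrt{1+\sum_kA_{ik}}$.
- **GIN:** $C_{ij}=A_{ij}+(1+\epsilon)I_{ij}$.
- **GAT:** $C_{ij}=Z_{ij}/\sum_kZ_{ik}$, where $Z_{ij}=\exp\big(a^\top\mathsf{LeakyReLU}(W'X_i\,\|\,W'X_j)\big)$ if $A_{ij}=1$. Otherwise the attention score is $-\infty$, meaning $Z_{ij}=0$.

**Definition 3.4 (Multi-layer GNN).** A layer maps $X$ to $\mathsf{ReLU}(CXW)$. After $m$ layers, a readout over a node set $B\subseteq[n]$ forms the vector $x$ with
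$$x_j=\frac1{|B|}\sum_{i\in B}X_{ij}\qquad\text{or}\qquad x_j=\max_{i\in B}X_{ij}.$$
The output is $w^\top\mathsf{ReLU}(W''x+b)$. The weights are $W,W',W''\in\mathbb F_p^{d\times d}$, $a\in\mathbb F_p^{2d}$, $w,b\in\mathbb F_p^d$ and $\gamma,\epsilon\in\mathbb F_p$. Each layer may have its own.

### 3.3 Circuit Complexity Classes

A function on strings is *in $\mathsf{TC}^0$* if it is computed by a $\mathsf{DLOGTIME}$-uniform family of constant-depth, polynomial-size circuits with NOT gates and unbounded fan-in AND, OR and MAJORITY gates. The precision $p$ is always supplied in unary.

**Fact 3.5 (Closure; [BIS90], see [Jeř12, Section 2]).** $\mathsf{TC}^0$ functions are closed under composition and under parallel application to all entries of a list. They can extract entries and sublists, and can sort a list according to a $\mathsf{TC}^0$ comparison.

**Fact 3.6 (Integer arithmetic; [CSV84, BIS90, HAB02]).** For binary integers, comparison, division with remainder, and the sum and product of a list are in $\mathsf{TC}^0$.

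We store rationals as unreduced fractions. Using common denominators, Fact 3.6 gives comparison, quotients, floors, and sums and products of lists of rationals.

## 4 Complexity of Graph Neural Networks

Section 4.1 gives the only rounding routine we need. Sections 4.2 and 4.3 reduce sums, square roots and exponentials to it. Section 4.4 proves the theorem.

### 4.1 Computing Rounding, Products and Quotients

A *scaled rational* is a number $q2^e$, stored as a fraction $q$ and a binary integer $e$.

**Lemma 4.1 (Rounding with $\mathsf{TC}^0$ circuits).** Scaled rationals can be compared and rounded in $\mathsf{TC}^0$.

*Proof.* Zero is immediate, so let $z=q2^e\ne0$. Find the integer $\ell$ with $2^{p-1}\le|q|2^{-\ell}<2^p$. Since $|\ell|$ is at most $p$ plus the bit length of $q$, all candidates can be tried in parallel. Then $z=\sigma2^t$ with $\sigma=q2^{-\ell}$ and $t=e+\ell$. Numbers in this form are compared by their signs and by the lexicographic order on $(t,|\sigma|)$.

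If $\mu\le|z|\le\Omega$, round $\sigma$ to the nearest integer $s$, with ties to even. Return $\langle s,t\rangle$, or $\langle s/2,t+1\rangle$ if $|s|=2^p$. Otherwise the answer is $0$, $\pm\mu$ or $\pm\Omega$, and comparing $|z|$ with $\mu/2$ and $\Omega$ decides which. ∎

**Corollary 4.2.** Products, quotients, maxima and minima of FPNs are in $\mathsf{TC}^0$.

*Proof.* For the first two, round $(s_1s_2)2^{e_1+e_2}$ or $(s_1/s_2)2^{e_1-e_2}$. For the last two, sort. ∎

### 4.2 Computing Sums

**Lemma 4.3 (Capping exponent gaps).** Let $s_1,\dots,s_N$ and $e_1\le\dots\le e_N$ be integers. Let $K$ be a positive integer with $2^K>2^{p+1}\sum_i|s_i|$. Put
$$f_i=\sum_{1\le j<i}\min\{e_{j+1}-e_j,\;K\},\qquad T_j=\sum_{i>j}s_i2^{f_i}.$$
Let $k$ be the least index in $[N]$ with $T_k=0$, which exists because $T_N=0$. Then
$$\mathrm{round}_p\Big(\sum_{i=1}^Ns_i2^{e_i}\Big)=\mathrm{round}_p\big(T_0\,2^{e_k-f_k}\big). \tag{2}$$

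*Proof.* Start with the exponents $g_i=f_i+e_k-f_k$, so that $g_k=e_k$ and $\sum_is_i2^{g_i}=T_02^{e_k-f_k}$. For $j=1,\dots,N-1$ in turn, restore the gap $g_{j+1}-g_j$ to its true width $e_{j+1}-e_j$ without moving $g_k$. That is, lower $g_1,\dots,g_j$ together if $j<k$, and raise $g_{j+1},\dots,g_N$ together if $j\ge k$. At the end $g_i=e_i$ for all $i$. It suffices to show that no step changes the rounded sum.

Step $j$ does nothing unless the gap was capped, so assume $g_{j+1}-g_j=K$. Just before the step, put
$$u=2^{g_{j+1}},\qquad v=u/2^{p+1},\qquad H=\sum_{i>j}s_i2^{g_i},\qquad L=\sum_{i\le j}s_i2^{g_i}.$$
Then $H$ is an integer multiple of $u$, and the choice of $K$ gives $\sum_{i\le j}|s_i|2^{g_i}<v$.

*Case $j<k$.* The terms of $H$ have not moved yet, so $H=T_j2^{e_k-f_k}\neq0$ and $|H|\ge u$. The step divides $L$ by a power of two. If $L=0$, nothing changes. Otherwise the old and new sums both lie in $(H,H+v)$ or both lie in $(H-v,H)$. A breakpoint $c2^t$ in this interval would satisfy $|c|2^t>u-v\ge2^pv$. By (1), $2^t>v/2$, so the breakpoint would be an integer multiple of $v$. The interval contains no such multiple, so the two sums round alike.

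*Case $j\ge k$.* The terms with $i>k$ sum to zero when step $k$ begins, since $T_k=0$ and they have not moved. Whenever they sum to zero,
$$|H|=\Big|\sum_{k<i\le j}s_i2^{g_i}\Big|<u,$$
which forces $H=0$. The step only multiplies $H$ by a power of two. So the total is unchanged, and the terms with $i>k$ still sum to zero at the next step. ∎

The step-by-step restoration occurs only in the proof. The circuit evaluates (2) directly.

**Corollary 4.4 (Computing sums with $\mathsf{TC}^0$ circuits).** Given binary integers $s_i,e_i$ for $i\in[N]$ with $|s_i|<2^p$, the number $\mathrm{round}_p(\sum_is_i2^{e_i})$ can be computed in $\mathsf{TC}^0$.

*Proof.* Sort by exponent and take $K=2p+1+N$. Since $0\le f_i\le NK$, the integers $s_i2^{f_i}$ have polynomial length. Compute all $f_i$ in parallel, then all $T_j$ in parallel, then $k$. Apply Lemma 4.1 to the right side of (2). ∎

### 4.3 Computing Square Roots and Exponentials

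Both functions reduce to fractional powers of a number between $1$ and $4$.

**Lemma 4.5 (Computing fractional powers with $\mathsf{TC}^0$ circuits).** For rationals $r\in[1,4]$ and $\alpha\in[0,1]$, and $M\ge1$ in unary, the rational
$$P_M(r,\alpha)=\sum_{j=0}^{3M-1}\ \prod_{i=1}^{j}\left(\frac{\alpha+i-1}{i}\cdot\frac{r-1}{r}\right)$$
is computable in $\mathsf{TC}^0$ and satisfies $1-2^{2-M}\le P_M(r,\alpha)/r^\alpha\le1$.

*Proof.* Computability follows from Facts 3.5 and 3.6. The infinite sum is the binomial series for $(1-\frac{r-1}r)^{-\alpha}=r^\alpha$. Each factor lies in $[0,3/4]$, so the omitted tail lies between $0$ and $4(3/4)^{3M}\le2^{2-M}$. Finally, $r^\alpha\ge1$. ∎

**Lemma 4.6 (Computing square root and $\exp$ with $\mathsf{TC}^0$ circuits).** Square root and exponential, with the accuracy of Definition 3.2, are in $\mathsf{TC}^0$.

*Proof.* Let $\eta=2^{-2p-4}$ and $M=3p+6$, so that $2^{2-M}\le\eta$. We compute a scaled rational $z$ within relative error $2\eta$ of the exact value and return $\mathrm{round}_p(z)$.

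*Square root.* Return $0$ for $x=0$. For $x=\langle s,e\rangle>0$, put $h=\lfloor(e+p-1)/2\rfloor$. Then $x=r4^h$ with $r=s2^{e-2h}\in[1,4)$. Take $z=P_M(r,1/2)\,2^h$.

*Exponential.* If $|x|>2^{p+1}$, then $\exp(x)$ is above $\Omega$ or below $\mu/2$, and we directly return $\Omega$ or $0$. If $|x|\le\eta$, take $z=1$. Otherwise $x$ can be written as a fraction with $O(p)$ bits. Put
$$\lambda=\sum_{j=1}^M\frac1{j2^j},\qquad y=\frac x\lambda,\qquad z=P_M(2,\,y-\lfloor y\rfloor)\,2^{\lfloor y\rfloor}.$$
Since $\lambda\ge1/2$ and $0<\ln2-\lambda<2^{-M}$,
$$|y\ln2-x|=|y|(\ln2-\lambda)\le2^{p+2-M}=\eta.$$
By Lemma 4.5, $z/\exp(x)$ lies between $(1-\eta)\exp(-\eta)\ge1-2\eta$ and $\exp(\eta)\le1+2\eta$.

*Rounding.* Suppose the exact value lies in $[\mu,\Omega]$. If $z$ falls outside this interval, rounding moves it to the nearer endpoint and reduces the error. Otherwise $z$ lies between consecutive FPNs $s2^e$ and $(s+1)2^e$. The relative rounding error is largest at their midpoint, where it equals $1/(2s+1)\le1/(2^p+1)$. The total relative error is therefore at most $1/(2^p+1)+4\eta<2^{-p}$. ∎

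### 4.4 Main Result: Circuit Complexity of Graph Neural Networks

**Theorem 4.7 (Theorem 4.14 of [LLS+25]).** Let $p\le\mathrm{poly}(n)$, $d=O(n)$ and $m=O(1)$. The GNN of Definition 3.4, with any of the three convolution matrices and either readout, can be simulated by a $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ circuit family. The graph, the features, the set $B$ and all weights may be given as input.

*Proof.* Give a name to each subexpression in Definitions 3.3 and 3.4. This turns the network into a fixed sequence of $O(m)$ arrays, each with a bounded number of indices ranging over $[n]$, $[d]$ or $[2d]$. Each array is obtained by applying one FPN operation in parallel to entries, or lists of entries, of the input and earlier arrays. These entries are selected by their indices and by the bits of $A$ and $B$.

Every FPN operation is in $\mathsf{TC}^0$ by Corollaries 4.2 and 4.4 and Lemma 4.6. By Fact 3.5, so is the map producing each array, and so is the composition of these constantly many maps. The input has length $\mathrm{poly}(n)$, so the circuits have size $\mathrm{poly}(n)$. ∎

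**Remark 4.8 (Scope).** The same proof allows $d\le\mathrm{poly}(n)$, and allows an arbitrary convolution matrix given as input. By composition, the weights can instead be built into the circuit whenever they are generated from $1^n$ in $\mathsf{TC}^0$. Any uniform statement needs a condition of this kind, since unrestricted weights for each $n$ can encode an undecidable set.

**Remark 4.9 (Arithmetic conventions).** Definition 3.3 of [LLS+25] writes the binary operations using Chiang's device for correct rounding, which adds $1/8$ to a quotient that is not a multiple of $1/4$. Our proof also covers these formulas read literally. For $e_1\ge e_2$, their sum is
$$\mathrm{round}_p(s_12^{e_1}+s_22^{e_2}+c2^{e_1-3}),$$
where $c=0$ if $2^{\min\{e_1-e_2,\,p+2\}}$ divides $4s_2$, and $c=1$ otherwise. Corollary 4.4 computes this. Their quotient rounds a scaled rational chosen by a divisibility test, and their comparison is the usual order.

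One may also let overflow produce $\pm\infty$. The usual overflow threshold $(2^{p+1}-1)2^{2^p-2}$ has the form (1), so Lemma 4.3 is unchanged. Infinite operands are then handled by a fixed table.

## 5 Hardness

### 5.1 Hardness Results

Li et al. use the simulation to derive conditional lower bounds for graph connectivity and graph isomorphism. The underlying implication does not depend on how the simulation is proved.

**Corollary 5.1.** Consider a graph problem that is $\mathsf{NC}^1$-hard under uniform $\mathsf{AC}^0$ many-one reductions. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, it is not decided by the sign of the output of a GNN as in Theorem 4.7 whose parameters, initial features and readout set are computed from the instance in $\mathsf{TC}^0$.

*Proof.* Otherwise, composing the reduction with the circuit of Theorem 4.7 puts every language of $\mathsf{NC}^1$ in $\mathsf{TC}^0$. ∎

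### 5.2 Discussion

**Comparison to the earlier proof.** Both proofs start from Facts 3.5 and 3.6, and neither reproves them. The table shows the work done from that point on.

| Task | [LLS+25] with [Chi25] | This paper |
|---|---|---|
| Binary addition, division, comparison | Separate formulas with guard, round and sticky bits | Instances of Lemma 4.1 and Corollary 4.4 |
| Sum of a list | Define blocks by a transitive closure, compute them in constant depth, add each, select the two dominant sums, branch on zero and on ties | Evaluate (2) |
| Square root and $\exp$ | Two Taylor expansions with separate remainder estimates, and a series for $\ln2$ | One series with a geometric tail, and the same series for $\ln2$ |
| The network | A matrix product lemma and thirteen component statements | One composition argument |

The saving in the last row is organizational and follows Chiang's treatment of transformers. The main mathematical saving is in the second row.

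**No loss of accuracy.** Chiang rounds square roots correctly by an extra squaring test. The theorem does not require this, but our routine is already correctly rounded without the test. Scale $x$ by a power of $4$ so that $\sqrt x\in[2^{p-1},2^p)$. Then $x$ is an integer, and each breakpoint $b$ in this range is an odd multiple of $1/2$. Hence $|x-b^2|\ge1/4$ and $|\sqrt x-b|>2^{-p-3}$. All other breakpoints are at least $1/4$ away. Our approximation has error less than $2\eta\cdot2^p=2^{-p-3}$, so it crosses no breakpoint.

## 6 Conclusion

We proved the uniform $\mathsf{TC}^0$ bound for polynomial-precision GNNs directly from integer arithmetic. The exponentially large range of the exponents is handled by identity (2), and both nonrational operations by one binomial series. Sections 4.1–4.3 do not mention graphs, so they give the same bound for any architecture made of a constant number of polynomial-size arrays of these operations.
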